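# Efficient Selection among Estimators of the Causal Dose–Response Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** The risk of a candidate dose–response curve can be estimated efficiently by augmented inverse probability of treatment weighting (A-IPTW) or by targeted minimum loss–based estimation (TMLE). We ask whether the selector that minimizes such an estimate is itself efficient, and show that it is not. Given $n$ validation observations and $K\to\infty$ candidates, put $s^2=2V\log K/n$, where $V$ is computed from the efficient influence function of the risk. When the best candidate is within $rs$ of the true curve, the local asymptotic minimax mean squared error of selectors is $\{1+(1+r)^2\}s^2$. The A-IPTW selector has worst-case error $(1+\sqrt{1+r^2})^2s^2$, and the TMLE selector does no better. At $r=0$, both waste at least half of the validation sample. We construct a doubly robust selector that attains the bound for all $r$ without knowing $V$. We also find the bound for combinations of candidates, which the super learner and Q-aggregation miss.

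**Keywords:** dose–response curve, cross-validation, efficiency bound, oracle inequality, TMLE

## 1 Introduction

The dose–response curve of a continuous exposure cannot be estimated at rate $n^{-1/2}$ in a nonparametric model, but the risk of a candidate curve can. Díaz and van der Laan [1] build on this fact. They prove that a cross-validated TMLE of the risk is efficient, and that minimizing it over a library satisfies an oracle inequality. The corresponding A-IPTW results are due to van der Laan and Dudoit [2]; see also [3].

These two optimality statements differ in strength. Efficiency of the risk estimator concerns an exact constant. The oracle inequality gives only the order, $\log K/n$, of the cost of selection. That cost is the leading term of the guarantee when some candidate is very accurate, for example a correctly specified marginal structural model. It is therefore natural to ask: *is there an efficiency bound for selectors, and does minimizing an efficient risk estimate attain it?*

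Earlier work settles the rate. Tsybakov [4] showed that $\log K/n$ is optimal for aggregation in regression. Selectors cannot attain this rate with leading constant one [5], whereas Q-aggregation can [6]. Lan and Syrgkanis [7] extended Q-aggregation to doubly robust causal losses, without identifying the best constant.

Sharp constants are known for online prediction with bounded outcomes when candidates may be combined [8, 9]. Audibert [10] carried these upper bounds to independent samples and gave lower bounds with explicit constants. Høgsgaard et al. [11] determined the constant of exponential weights at high temperature. For densities in total variation, Bousquet et al. [12] found the best factor multiplying the oracle error, with and without the restriction to selectors. We know of no exact minimax constant for selectors under squared error, even in ordinary regression.

Our main contribution is that constant, a selector attaining it, and a proof that the selectors of [1, 2] do not attain it. The selector uses the multiplicative update of Cesa-Bianchi et al. [13], in the centered form of [14, 15], applied to the derivative of the Q-aggregation criterion. Its closest predecessor is Audibert's sequential randomized selector [10, Theorem 3.1]. With his generic variance function, that theorem gives $4s^2$ at $r=0$, as cross-validation does, while the efficiency bound is $2s^2$. Our lower bound uses the strong converse argument of channel coding [16].

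Section 2 defines the problem and the constant $V$. Section 3 states the efficiency bound. Section 4 evaluates existing procedures, and Section 5 constructs efficient ones. Section 6 discusses limitations. The proofs are in the appendices.

## 2 Definition of the selection problem

Let $O=(W,A,Y)\sim P$. The covariates $W$ are Euclidean, the exposure $A$ has conditional Lebesgue density $g(a|W)$, and $Y\in[0,1]$ has conditional mean $Q(A,W)$. For a subvector $Z$ of $W$, the target is
$$\psi_P(a,Z)=E_P\{Q(a,W)\mid Z\}.$$
Without unmeasured confounding, this is the causal dose–response curve within strata of $Z$.

Fix a weight $h\ge0$ with $\int h(a,Z)\,da=1$. For functions of $(a,W)$, write
$$[f,f'](W)=\int f f' h\,da,\qquad \langle f,f'\rangle=P[f,f'],\qquad \|f\|^2=\langle f,f\rangle .$$
Outside brackets, such functions are evaluated at $(A,W)$, except that their conditional expectations given $Z$ are taken at fixed $a$. The risk of $\psi$ defined in [1] exceeds its minimum by $\|\psi-\psi_P\|^2$.

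We condition on a training sample. The library $\psi_1,\dots,\psi_K$ and the initial estimators $\hat Q,\hat g$ are thus fixed functions, which may change with $n$. The candidates and $\hat Q$ take values in $[0,1]$. The validation sample $O_1,\dots,O_n$ is i.i.d. from $P$, with empirical distribution $\mathbb P$. An *estimator* is any possibly randomized function of these inputs. A *selector* is an estimator that returns a member of the library.

### 2.1 Estimators of the risk

Put $\hat w=h/\hat g$. Up to a term common to all candidates, the A-IPTW estimator of the risk is
$$\hat R(\psi)=\mathbb P\hat L(\psi),\qquad \hat L(\psi)=[\psi,\psi-2\hat Q]-2\hat w\psi\,(Y-\hat Q).$$
For the TMLE, let $\operatorname{logit}Q_{\beta,\psi}=\operatorname{logit}\hat Q+\beta\hat w\psi$. Fitting $\beta$ by logistic regression solves $\mathbb P\hat w\psi(Y-Q_{\beta,\psi})=0$. At this $\beta$,
$$\hat R^*(\psi)=\mathbb P[\psi,\psi-2Q_{\beta,\psi}].$$
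The A-IPTW and TMLE selectors minimize $\hat R(\psi_k)$ and $\hat R^*(\psi_k)$. They are the selectors of [1] for a single sample split.

Direct calculation gives
$$\hat L(\psi_P+f)-\hat L(\psi_P)=[f,f]-2\hat Sf,\qquad P\hat Sf=\langle f,b\rangle, \tag{1}$$
where
$$\hat Sf=\hat wf\,(Y-\hat Q)+[f,\hat Q-\psi_P],\qquad b=E_P\{(g/\hat g-1)(Q-\hat Q)\mid Z\}.$$

### 2.2 The variance constant

Fix a distribution $P_0$, with components $g_0,Q_0,\psi_0$ and conditional outcome variance $\sigma^2(a,W)$. Put $w=h/g_0$ and
$$Sf=wf\,(Y-Q_0)+[f,Q_0-\psi_0].$$
The efficient influence functions of the risks of $\psi_0+f$ and $\psi_0$ differ by $-2Sf$, to first order in $f$.

We treat two cases.

- In the *discrete case*, $Z$ takes finitely many values, and we set $Tf=wf\,(Y-Q_0)$. This includes the marginal curve, for which $Z$ is empty.
- In the *continuous case*, the law of $Z$ has no atoms, and we set $T=S$.

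With norms taken under $P_0$, and $f$ ranging over functions of $(a,Z)$, define
$$V=\sup_{\|f\|=1}P_0(Tf)^2,\qquad s^2=\frac{2V\log K}{n}.$$
For the marginal curve,
$$V=\operatorname*{ess\,sup}_a\; h(a)\,E_0\!\left\{\frac{\sigma^2(a,W)}{g_0(a|W)}\right\}.$$
The covariate term of $S$ contributes to the efficiency bound for the risk in both cases. It contributes to the bound for selection only in the continuous case. In the discrete case it is a Hilbert–Schmidt operator, and its cost does not grow with $K$.

## 3 The efficiency bound for selection

The asymptotic results use the following assumptions.

1. The weight $w$ is bounded, $Q_0$ is bounded away from 0 and 1, and $V>0$.
2. $K\to\infty$ and $\log K=o(n)$.
3. The functions $g_0/\hat g-1$ and $\hat Q-Q_0$ tend to zero uniformly. Their norms $\delta_g$ and $\delta_Q$ in $L_4(h\,da\,dP_0)$ satisfy $\delta_g\delta_Q=o(s)$.

Fix any sequence $\rho_n\to0$ with $\rho_n/s\to\infty$. Call a library *local* if $\max_k\|\psi_k-\psi_0\|_\infty\le\rho_n$. Let
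$$\mathcal P_n(M)=\{P:|dP/dP_0-1|\le Ms\}.$$
For $r\geq 0$, define the worst-case error of an estimator by
$$\mathcal E(\hat\psi,r)=\sup_{M}\ \limsup_{n\to\infty}\ \sup\ s^{-2}E_P\|\hat\psi-\psi_P\|^2 .$$
The inner supremum is over $P\in\mathcal P_n(M)$ and local libraries with $\min_k\|\psi_k-\psi_P\|\le rs$.

**Theorem 1 (Efficiency bound).** *Under assumptions 1–3, for every $r\ge0$,*
$$\min_{\text{selectors}}\mathcal E(\hat\psi,r)=1+(1+r)^2,\qquad \min_{\text{estimators}}\mathcal E(\hat\psi,r)=1+r^2 .$$
*The lower bounds hold even for procedures that are given $P_0$ and told that $g=g_0$. Each minimum is attained by one procedure that does not depend on $P_0$ or $r$.*

Appendix A proves the lower bounds. Attainment is Corollary 1 below.

### 3.1 Discussion of the assumptions

Assumption 1 contains the usual positivity condition. Assumption 2 allows every growing library for which $\log K/n$ vanishes. Assumption 3 requires a rate only for the product of the nuisance errors, which is the sense in which our results are doubly robust. In a randomized trial, it asks only that $\hat Q$ be uniformly consistent.

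Restricting attention to local libraries strengthens the lower bounds. For the upper bounds, $\rho_n$ may decrease arbitrarily slowly. Corollary 2 removes the restriction for the marginal curve.

## 4 Inefficiency of selectors based on estimated risks

**Theorem 2 (Error of risk minimization).** *Suppose assumptions 1–3 hold, and put $c(r)=(1+\sqrt{1+r^2})^2$.*

*(a) The A-IPTW selector has $\mathcal E=c(r)$.*

*(b) The TMLE selector has $\mathcal E\ge c(r)$.*

*(c) If $r>0$, then $\mathcal E\ge c(r)$ for every selector that depends on the library only through $\hat R(\psi_1),\dots,\hat R(\psi_K)$. The selector may use the data in any other way.*

Table 1 compares the constants. Risk minimization is inefficient for every $r$, with efficiency at most one half at $r=0$. The ratios tend to one as $r\to\infty$, in agreement with the oracle equivalence proved in [1].

**Table 1** Worst-case mean squared error, in units of $s^2$

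| Procedure | General $r$ | $r=0$ | $r=1$ |
|---|---|---|---|
| A-IPTW selector | $r^2+2+2\sqrt{1+r^2}$ | 4 | 5.83 |
| Efficient selector | $r^2+2+2r$ | 2 | 5 |
| Efficient combination | $r^2+1$ | 1 | 2 |

The factor two has a geometric explanation. Among $K$ candidates at distance $x$ from the truth, the luckiest can have estimated excess risk near $x^2-2xs$. It beats the truth whenever $x<2s$. By contrast, the least favorable curves in Theorem 1 lie at distance $s$ from a common center in nearly orthogonal directions, so they are only $\sqrt2\,s$ apart. Part (c) shows that closing the gap requires more information about the candidates than their estimated risks.

The standard ensembles also miss their bound. For $\nu\in[0,1)$, consider the convex combination $\psi_\theta=\sum_k\theta_k\psi_k$ minimizing
$$(1-\nu)\hat R(\psi_\theta)+\nu\sum_k\theta_k\hat R(\psi_k). \tag{2}$$
The choice $\nu=0$ is the super learner. The choice $\nu=1/2$ is Q-aggregation with a uniform prior and a doubly robust loss, as in [7].

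**Proposition 1.** *Suppose assumptions 1–3 hold, $Z$ is empty and $\log K=o(\rho_n\sqrt n)$. For every $\nu\in[0,1)$, the minimizer of (2) has $\mathcal E(\hat\psi,0)\ge1/\log2>1.44$.*

Both results are proved in Appendix B.

## 5 An efficient selector

### 5.1 Sequential weights and an oracle inequality

Let $\tilde Q(a,W)$ be a fixed function with values in $[0,1]$. Choose $\eta>0$ and $\kappa\in[0,1]$, and start from $p_1(k)=1/K$. For $i=1,\dots,n$, set
$$m_i=\sum_kp_i(k)\psi_k,\qquad d_{ik}=\psi_k-m_i,$$
$$\alpha_{ik}=\big\{2\hat w\,d_{ik}(Y-\hat Q)+[d_{ik},\,2\tilde Q-2m_i-\kappa d_{ik}]\big\}(O_i),$$
$$p_{i+1}(k)\propto p_i(k)(1+\eta\alpha_{ik}). \tag{3}$$
Put $\bar p=n^{-1}\sum_{i\le n}p_i$.

When $\tilde Q=\hat Q$ and $\kappa>0$, the score $\alpha_{ik}$ equals $\{\hat L(m_i)-\hat L(m_i+\kappa d_{ik})\}(O_i)/\kappa$. Each candidate is therefore scored after being shrunk toward the current weighted average.

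Define
$$\hat Tf=\hat wf\,(Y-\hat Q)+[f,\tilde Q-\psi_P],\qquad \psi^\dagger=\psi_P+b+E_P(\tilde Q-\hat Q\mid Z),$$
and let $\|\hat T\|_{\rm op}$ be the operator norm of $\hat T$ into $L_2(P)$. The following result holds at every sample size and does not use assumptions 1–3.

**Theorem 3 (Oracle inequality).** *Suppose $\max_k\|\psi_k-\psi_P\|_\infty\le\rho$ for some $\rho>0$, and let*
$$\bar V\ge(\|\hat T\|_{\rm op}+\rho)^2+2\rho(\|\hat w\|_\infty+1). \tag{4}$$

*(a) For $\delta>0$, put $\gamma=\delta/(1+\delta)$, $\eta=\gamma/(2\bar V)$ and $\kappa=1/(1+\gamma)$. If $\hat k$ is drawn from $\bar p$, then*
$$E\|\psi_{\hat k}-\psi^\dagger\|^2\le(1+\delta)\min_k\|\psi_k-\psi^\dagger\|^2+\Big(2+\frac1\delta\Big)\frac{2\bar V\log K}{n}.$$

*(b) If $\eta=1/(2\bar V)$, $\kappa=0$ and $\bar\psi=\sum_k\bar p(k)\psi_k$, then*
$$E\|\bar\psi-\psi^\dagger\|^2\le\min_k\|\psi_k-\psi^\dagger\|^2+\frac{2\bar V\log K}{n}.$$

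Part (b) is the linearization argument of [14, 15] with its constant tracked. Part (a) is what improves on cross-validation.

### 5.2 Asymptotic optimality

To remove the tuning parameters, enumerate the pairs $(\delta,\bar V)$ of positive rationals. Put $J=\lceil(\log K)^{1/5}\rceil$ and $n_0=\lceil n/\sqrt{\log K}\rceil$. Split the validation sample into blocks of sizes $n_0$, $n-2n_0$ and $n_0$.

1. In the discrete case, let $\tilde Q(a,z)$ be the average of $\hat Q(a,W_i)$ over first-block observations with $Z_i=z$, or $1/2$ if there are none. In the continuous case, let $\tilde Q=\hat Q$.
2. On the second block, run (3) as in Theorem 3(a) for each of the first $J$ pairs. Draw $J$ candidates independently from each resulting $\bar p$. A run that meets a nonpositive multiplier returns $\psi_1$.
3. Apply the A-IPTW selector to these finalists, using the third block.

Call the result $\hat\psi_{\rm sel}$. Define $\hat\psi_{\rm ens}$ in the same way, with the combinations of Theorem 3(b) as finalists.

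**Corollary 1 (Asymptotic optimality).** *Under assumptions 1–3, for every $\delta>0$ and $M$, uniformly over $P\in\mathcal P_n(M)$ and local libraries,*
$$E\|\hat\psi_{\rm sel}-\psi_P\|^2\le(1+o(1))\Big\{(1+\delta)\min_k\|\psi_k-\psi_P\|^2+(2+1/\delta)s^2\Big\},$$
$$E\|\hat\psi_{\rm ens}-\psi_P\|^2\le(1+o(1))\Big\{\min_k\|\psi_k-\psi_P\|^2+s^2\Big\}.$$
*Both procedures attain their bounds in Theorem 1 for every $r$. Moreover, if $\min_k\|\psi_k-\psi_P\|\le rs$, then*
$$\|\hat\psi_{\rm sel}-\psi_P\|^2\le\{1+(1+r)^2+o_P(1)\}s^2 .$$

The last statement shows that the gain holds for the candidate actually returned, and not only on average over the randomization.

**Corollary 2 (Arbitrary libraries).** *Suppose also that $Z$ is empty and that a pilot curve with $\|\tilde\psi-\psi_0\|_\infty=o(\rho_n)$ is available. Then Theorem 1 remains true when the supremum in $\mathcal E$ is over all $[0,1]$-valued libraries with $\min_k\|\psi_k-\psi_P\|\le rs$.*

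Appendix C contains the proofs for this section.

## 6 Discussion

Efficient estimation of each risk does not yield efficient selection. An efficient selector also uses the positions of the candidates relative to one another, and doing so can halve the validation sample needed for a given worst-case error. Taking $W$ empty and $h=g_0$ gives the same conclusions for hold-out selection in ordinary regression.

The results have limits. They concern worst-case libraries, and on a particular library risk minimization may lose nothing. They are first-order statements as $\log K\to\infty$, and we have not studied performance with small libraries. We analyze one sample split, so the bound for multi-fold schemes with retrained candidates remains open. For the TMLE selector we prove only a lower bound, which suffices to establish its inefficiency.

## Appendix A

Throughout the appendices, $C$ denotes a positive constant that may change between occurrences but does not depend on $n$.

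**A common construction.** Work under $P_0$ and fix $\epsilon\in(0,1)$. The operator $T$ is bounded, so we can choose a bounded $f$ with $\|f\|=1$ such that $t=Tf$ satisfies
$$V':=P_0t^2\ge(1-\epsilon)V.$$
The function $t$ is bounded. Let $X=(A,Z)$ in the discrete case and $X=Z$ in the continuous case. In both cases $E_0(t|X)=0$, and $T(\theta f)=\theta t$ for bounded functions $\theta$ of $X$.

**Lemma 1.** *There is a bounded function $\phi(a,Z)$ with $\|\phi\|\ge V'$ that has the following property. For every uniformly small $\theta(X)$, the distribution $dP_\theta=(1+\theta t)\,dP_0$ has treatment mechanism $g_0$, the same law of $Z$ as $P_0$, and curve $\psi_0+\theta\phi$.*

*Proof.* Write $t=t_1+t_2$ with $t_1=wf(Y-Q_0)$. Then $\theta t_2$ is a function of $W$ with conditional mean zero given $Z$, and it vanishes in the discrete case. The law of $(A,W)$ is multiplied by $1+\theta t_2$, which changes neither $g_0$ nor the law of $Z$.

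The new outcome regression satisfies
$$(1+\theta t_2)Q_\theta=(1+\theta t_2)Q_0+\theta wf\sigma^2 .$$
Taking $E_0(\cdot|Z)$ at fixed $a$ gives the stated curve, with $\phi=E_0(wf\sigma^2+t_2Q_0\mid Z)$. Finally,
$$\|\phi\|\ge\langle f,\phi\rangle=P_0t_1^2+P_0t_2^2=V'.\qquad\square$$

On the range of $X$, the four measures
$$B\mapsto\|1_B\|^2,\quad \|f1_B\|^2,\quad \|\phi1_B\|^2,\quad P_0t^21_B$$
are finite and nonatomic. By Lyapunov's convexity theorem, for every $q$ there is a partition into $q$ cells, each carrying a fraction $1/q$ of all four measures. Write $1_j$ for the cell indicators, and identify $\tau\in\{-1,1\}^q$ with the function $\sum_j\tau_j1_j$.

Except in Proposition 1, we take $q\le n$ with $q/\log K\to\infty$.

**Lemma 2.** *Let $N\to\infty$, and let $P_k=P_{\theta+c\tau^k}$ for sign vectors $\tau^1,\dots,\tau^N$. Suppose $\|\theta\|_\infty+|c|\le Cs$ and $nc^2V'/2\le(1-\epsilon)\log N$. For any data-dependent set $\mathcal L$ of at most $C$ indices,*
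$$N^{-1}\sum_kP_k^n(k\in\mathcal L)\to0,$$
*uniformly in these choices.*

*Proof.* We have $dP_k/dP_\theta=1+c\tau^kt/(1+\theta t)$. Under $P_k$, its logarithm has mean $(1+o(1))c^2V'/2$ and second moment $O(c^2)$. By Chebyshev's inequality, $dP_k^n/dP_\theta^n\le N^{1-\epsilon/2}$ outside an event of $P_k^n$-probability $O(1/\log N)$. The average is therefore at most
$$o(1)+N^{-\epsilon/2}\sum_kP_\theta^n(k\in\mathcal L)=o(1).\qquad\square$$

**Proof of the lower bounds in Theorem 1.** Let $K'=\lceil K^{1+r^2}\rceil$. By Hoeffding's inequality and a union bound, there are $K+K'$ sign vectors whose pairwise inner products are uniformly $o(q)$. The functions $e_k=\tau^k\phi/\|\phi\|$ then have unit norm and pairwise inner products $o(1)$.

Put $u=(1-\epsilon)s$ and $c=u/\|\phi\|$. Then
$$nc^2V'/2\le nu^2/(2V')\le(1-\epsilon)\log K .$$
For large $n$, the libraries below are local, and the distributions lie in $\mathcal P_n(M)$ for a fixed $M$.

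*Selectors.* Take $\psi_k=\psi_0+(1+r)ue_k$ for $k\le K$. Let the truth be $P_{c\tau^k}$, with $k$ uniform. Its curve is $\psi_0+ue_k$, which is within $rs$ of $\psi_k$. By Lemma 2, any selector misses $k$ with probability tending to one. Its squared error is then $\{1+(1+r)^2+o(1)\}u^2$.

*Estimators.* Take $\psi_k=\psi_0+ue_k$. Let the truth be $P_{c\tau^k+rc\tau^l}$, where $k\le K$ and $K<l\le K+K'$ are independent and uniform. Its curve is $\psi_0+u(e_k+re_l)$, which is again within $rs$ of $\psi_k$.

Let $x$ be the projection of $(\hat\psi-\psi_0)/u$ onto the ball of radius $1+r$. Projection does not increase the error. If $L$ indices satisfy $\langle x,e_j\rangle>\epsilon$, then
$$L\epsilon\le(1+r)\{L+o(1)L^2\}^{1/2},$$
so $L$ is bounded. Apply Lemma 2 to this set of indices, first given $l$ and then given $k$. With probability tending to one, it contains neither $k$ nor $l$. On that event,
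$$\|x-e_k-re_l\|^2\ge1+r^2-2\epsilon(1+r)-o(1).$$

In both constructions the worst case is at least the average. Letting $\epsilon\downarrow0$ completes the proof. $\square$

## Appendix B

We first record the consequences of assumption 3.

**Lemma 3.** *In the continuous case, let $\tilde Q=\hat Q$ and $e=0$. In the discrete case, let $\tilde Q=E_P(\hat Q|Z)+e$ for a function $e(a,Z)$. Uniformly over $P\in\mathcal P_n(M)$,*
$$\|b\|=o(s),\qquad \|\hat S-S\|_{\rm op}=o(1),\qquad \|\hat T\|_{\rm op}\le\sqrt V+o(1)+C\|e\| .$$

*Proof.* All marginal and conditional densities of $P$ relative to $P_0$ are $1+O(s)$. Hence $g/g_0-1$, $Q-Q_0$ and $\psi_P-\psi_0$ are uniformly $O(s)$, and norms under the two distributions agree up to a factor $1+O(s)$. Jensen's and Hölder's inequalities give
$$\|b\|\le C(\delta_g+s)(\delta_Q+s)=o(s).$$
For the operator bounds, note that $|\hat w(Y-\hat Q)-w(Y-Q_0)|\le o(1)\,w$ and $P(wf)^2\le C\|f\|^2$ for every $f$. The bracket terms are controlled by uniform consistency and $[f,f']^2\le[f,f][f',f']$. In the discrete case we also use $[e,e]\le C\|e\|^2$. $\square$

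**Proof of the upper bound in Theorem 2(a).** This is the Bernstein argument of [2, 3], with the covariate term separated. Take $e=0$ in Lemma 3, and put
$$f_k=\psi_k-\psi_P,\qquad \ell_k=[f_k,f_k]-2\hat Tf_k .$$
By (1),
$$\hat R(\psi_k)-\hat R(\psi_P)=\mathbb P\ell_k-2\langle f_k,\zeta\rangle .$$
Here $\zeta=0$ in the continuous case. In the discrete case,
$$\zeta(a,z)=\mathbb P\{1(Z=z)(\hat Q-\tilde Q)(a,W)\}/P(Z=z),$$
so $E\|\zeta\|^2\le C/n$.

We have $P\ell_k=\|f_k\|^2-2\langle f_k,b\rangle$ and $\|\ell_k\|_\infty\le C\rho_n$. Also $P\ell_k^2\le4V_n\|f_k\|^2$ for a sequence $V_n\to V$. Let $\Xi$ be the smallest $x\ge0$ such that, for all $k$,
$$(P-\mathbb P)\ell_k\le2\|f_k\|\sqrt{2V_nx/n}+C\rho_nx/n .$$
Bernstein's inequality gives $\Pr(\Xi>x)\le Ke^{-x}$, so $E\Xi\le1+\log K$.

Put $\omega=\sqrt{2V_n\Xi/n}+\|b\|+\|\zeta\|$. Then $E\omega^2\le(1+o(1))s^2$. Comparing the selected index $\hat k$ with the oracle index $k^*$ gives
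$$\|f_{\hat k}\|^2-2\omega\|f_{\hat k}\|\le\Gamma:=\{\hat R(\psi_{k^*})-\hat R(\psi_P)\}_++C\rho_n\Xi/n .$$
The difference in braces has mean at most $(r^2+o(1))s^2$ and standard deviation $O(s/\sqrt n)=o(s^2)$. Thus $E\Gamma\le(r^2+o(1))s^2$.

Solving the quadratic gives $\|f_{\hat k}\|\le\omega+\sqrt{\omega^2+\Gamma}$. Minkowski's inequality yields $\mathcal E\le c(r)$. $\square$

The rest of this appendix takes place under $P_0$, with $f$, $t$ and the cells of Appendix A. Put $y_j=\mathbb P\hat S(f1_j)$.

**Lemma 4.** *If $\log K\le q\le n$, then $n\sum_jy_j^2\to V'$ in probability. If also $q/\log K\to\infty$, then with probability tending to one an independent uniform sign vector $\tau$ satisfies*
$$\Pr\Big\{(1-\epsilon)s\le\sum_j\tau_jy_j\le2s\ \Big|\ \text{data}\Big\}\ge K^{-1+\epsilon/2}.$$

*Proof.* Put $y_j^0=\mathbb Pt1_j$. The function $(S-T)(f1_j)$ is zero in the continuous case and uniformly $O(1/q)$ in the discrete case. By (1) and Lemma 3,
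$$nE\sum_j(y_j-y_j^0)^2\le o(1)+C/q+n\|b\|^2/q=o(1). \tag{5}$$
Next, $n\sum_j(y_j^0)^2$ is the sum of $\mathbb Pt^2$ and an off-diagonal term with mean zero and variance at most $2V'^2/q$. This proves the first claim.

For the second, let $\lambda=(n^2q\log K)^{-1/4}$. Since $q\le n$, we have $E(y_j^0)^4\le C(nq)^{-2}$. Hence
$$nE\sum_j(y_j^0)^2\,1(|y_j^0|>\lambda/2)\le C/(nq\lambda^2)\to0 .$$
Together with (5), this shows that
$$v^2:=\sum_jy_j^2\,1(|y_j|\le\lambda)=(V'+o_P(1))/n .$$

We use Kolmogorov's converse exponential inequality [17, Lemma 8.1]. If independent centered variables are bounded by $\lambda$ and have total variance $v^2$, their sum exceeds $x$ with probability at least $\exp\{-(1+o(1))x^2/(2v^2)\}$, provided $x/v\to\infty$ and $x\lambda/v^2\to0$.

Both conditions hold for $x=(1-\epsilon)s$ and the terms with $|y_j|\le\lambda$. The sum of the remaining terms is independent and symmetric. So the full sum exceeds $x$ with conditional probability at least $\frac12K^{-1+\epsilon-o_P(1)}$. By Hoeffding's inequality, it exceeds $2s$ with conditional probability at most $K^{-4+o_P(1)}$. $\square$

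**Lemma 5.** *Uniformly over libraries with $\max_k\|\psi_k-\psi_0\|_\infty\le Cs$,*
$$\max_k|(\hat R^*-\hat R)(\psi_k)-(\hat R^*-\hat R)(\psi_0)|=o_P(s^2).$$

*Proof.* Put $a_n=\delta_Q+s$ and $H_{\beta,\psi}=\psi(Q_{\beta,\psi}-\hat Q)$. For $|\beta|\le1$, this function has bounded first and second derivatives in $\beta$ and the value of $\psi$. It vanishes at $\beta=0$.

The fitted coefficient $\beta_k$ for $\psi_k$, where $0\le k\le K$, is the root of
$$\Phi_k(\beta)=\mathbb P\hat w\psi_k(Y-\hat Q)-\mathbb P\hat wH_{\beta,\psi_k}.$$
Assumptions 1 and 3 give $-\Phi_k'\ge\mathbb P\hat w^2/C\ge(\mathbb P\hat w)^2/C$ on $[-1,1]$, and $\mathbb P\hat w\to1$. Since $\Phi_0(0)=O_P(a_n)$, we obtain $\beta_0=O_P(a_n)$.

Next,
$$\Phi_k(\beta_0)=\mathbb P\hat w(\psi_k-\psi_0)(Y-\hat Q)-\mathbb P\hat w(H_{\beta_0,\psi_k}-H_{\beta_0,\psi_0}).$$
The first term has mean $O(s\delta_Q)$. By Hoeffding's inequality, its largest deviation over $k$ is $O_P(s^2)$. The second term is $O(s|\beta_0|)$. Therefore $\max_k|\beta_k-\beta_0|=O_P(sa_n)$.

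Let $G(H)=\mathbb P\{\hat wH-[H,1]\}$. The score equation gives
$$(\hat R^*-\hat R)(\psi_k)=2G(H_{\beta_k,\psi_k}).$$
It thus suffices to bound $G$ uniformly over the functions
$$H_{a_nx+sa_ny,\ \psi_k}-H_{a_nx,\ \psi_0},\qquad k\le K,\quad |x|,|y|\le C,$$
for each fixed $C$. These functions vanish at $x=y=0$. They are Lipschitz in $(x,y)$, in supremum norm, with constant $O(sa_n)$.

For such a function $H$,
$$EG(H)=\langle H,g_0/\hat g-1\rangle=O(sa_n\delta_g)=o(s^2).$$
For each $k$, Hoeffding's inequality and chaining over two parameters [18, Corollary 2.2.5] bound the sub-Gaussian norm of $\sup_{x,y}|G-EG|$ by $Csa_n/\sqrt n$. The maximum over $k$ is therefore $O_P(s^2a_n)=o_P(s^2)$. $\square$

**Proof of the lower bounds in Theorem 2.** Fix $0<x_0<1+\sqrt{1+r^2}$. Choose $\epsilon$ so small that
$$x_0^2-2(1-\epsilon)x_0<(1-\epsilon)^2r^2-3\epsilon . \tag{6}$$
Draw a random library $\psi_k=\psi_0+x_ks\,\tau^kf$ independently of the data, with all the following choices independent.

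- At a uniformly chosen position $k^*$, take $\tau^{k^*}\equiv1$ and $x_{k^*}$ uniform on $[(1-\epsilon)r,r]$.
- At every other position, take $\tau^k$ uniform and $x_k$ uniform on $[x_0,r+5]$.

For large $n$, every realization is local and has oracle error at most $rs$. Every candidate other than $k^*$ has error at least $x_0s$. It suffices to show that each selector in question misses $k^*$ with probability tending to one.

By (1),
$$\Delta_k:=\frac{\hat R(\psi_k)-\hat R(\psi_0)}{s^2}=x_k^2\,\mathbb P[f,f]-2x_kz_k,\qquad z_k=\frac1s\sum_j\tau_j^ky_j .$$
Here $\mathbb P[f,f]\to1$ and $z_{k^*}=\mathbb P\hat Sf/s\to0$ in probability. Condition on data for which these quantities are close to their limits and the conclusion of Lemma 4 holds. Given $k^*$, the $\Delta_k$ are independent. The law $F_*$ of $\Delta_{k^*}$ is supported on
$$I=[(1-\epsilon)^2r^2-\epsilon,\ r^2+\epsilon].$$

The other $\Delta_k$ have a common law $F$. Suppose $z_k\in[1-\epsilon,2]$. Then $x_k\mapsto\Delta_k$ has bounded derivative. By (6) and the inequality $(r+5)(r+1)>r^2+1$, its range contains
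$$I'=[(1-\epsilon)^2r^2-3\epsilon,\ r^2+\epsilon].$$
Lemma 4 now shows that $F$ dominates $K^{-1+\epsilon/2}/C$ times Lebesgue measure on $I'$.

Consequently, with probability tending to one, some $k$ has $\Delta_k\le\Delta_{k^*}-\epsilon$. The A-IPTW selector then misses $k^*$. By Lemma 5, so does the TMLE selector, with probability tending to one.

If $r>0$, the law $F_*$ has a bounded density on $I$. Hence $F_*\le CK^{1-\epsilon/2}F$. Any selector as in (c) therefore satisfies
$$\Pr(\hat k=k^*\mid\text{data})\le\frac1K\sum_kCK^{1-\epsilon/2}F^{\otimes K}(\hat k=k)=CK^{-\epsilon/2}\to0 .$$
Letting $x_0\uparrow1+\sqrt{1+r^2}$ completes the proof. $\square$

**Proof of Proposition 1.** Take $q=\lceil2\log_2K\rceil$ and $\ell^2=qV'/n$. Identify $x\in\mathbb R^q$ isometrically with the curve $\psi_0+\sqrt q\sum_jx_jf1_j$. Since $Z$ is empty, (1) shows that $\hat R(x)$ equals $|x-\xi|^2$ plus a constant, where $\xi_j=\sqrt q\,y_j$. Lemma 4 gives $|\xi|=(1+o_P(1))\ell$.

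Let the library consist of $0$ and $K-1$ independent uniform points on the sphere of radius $\sqrt2\,\ell$. Its supremum distance from $\psi_0$ is $O(\log K/\sqrt n)$, so it is local.

For fixed $c\in(0,1)$, a uniform point has cosine at least $c$ with $\xi$ with probability $(1-c^2)^{q/2+o(q)}$. For each fixed $N$, the $N$ largest cosines therefore tend to $1/\sqrt2$ in probability. Thus every candidate has squared distance at least $(1-o_P(1))\ell^2$ from $\xi$.

The $N$ best-aligned candidates have components $(1+o_P(1))\ell$ along $\xi$. Their orthogonal components have lengths $(1+o_P(1))\ell$ and independent uniform directions. Equal weights on them give criterion (2), less its constant, the value
$$\{(1-\nu)/N+\nu+o_P(1)\}\ell^2 .$$
For any weights, the second term of the criterion is at least $(\nu-o_P(1))\ell^2$. Hence the minimizing combination $\hat x$ satisfies $|\hat x-\xi|^2\le(1/N+o_P(1))\ell^2$.

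Since $N$ is arbitrary, the squared error is
$$|\hat x|^2=(1+o_P(1))\ell^2=(1+o_P(1))\frac{V'}{V}\,\frac{s^2}{\log2}.$$
Letting $\epsilon\downarrow0$ completes the proof. $\square$

## Appendix C

**Proof of Theorem 3.** Set $\gamma=1$ in part (b), so that $\eta=\gamma/(2\bar V)$ in both parts. Fix $k$, and let $E_i$ denote expectation given $O_1,\dots,O_{i-1}$. Write
$$a=\|\psi_k-\psi^\dagger\|,\qquad x_i=\|m_i-\psi^\dagger\|,\qquad D_i=\|d_{ik}\|,$$
$$B_i^2=\sum_jp_i(j)\|\psi_j-\psi^\dagger\|^2,\qquad u_i=\sum_jp_i(j)[d_{ij},d_{ij}](W_i).$$
Then $E_iu_i=B_i^2-x_i^2$.

We have
$$\alpha_{ik}=2\hat Td_{ik}-2[d_{ik},\,m_i+\kappa d_{ik}/2-\psi_P],$$
and $m_i+\kappa d_{ik}/2$ lies in the convex hull of the library. Consequently,
$$E_i\alpha_{ik}=2\langle d_{ik},\psi^\dagger-m_i\rangle-\kappa D_i^2=x_i^2-a^2+(1-\kappa)D_i^2,$$
$$E_i\alpha_{ik}^2\le4(\|\hat T\|_{\rm op}+\rho)^2D_i^2,\qquad |\eta\alpha_{ik}|\le\iota:=2\rho(\|\hat w\|_\infty+1)/\bar V. \tag{7}$$
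By (4), $1-\iota\ge(\|\hat T\|_{\rm op}+\rho)^2/\bar V>0$. All multipliers are therefore positive.

Since $\sum_jp_i(j)d_{ij}=0$, the normalizing constant in (3) is $1-\eta\kappa u_i\le e^{-\eta\kappa u_i}$. Put
$$\Lambda_i=\log(1+\eta\alpha_{ik})+\eta\kappa u_i .$$
The inequality $p_{n+1}(k)\le1$ gives
$$\sum_{i=1}^n\Lambda_i\le\log K. \tag{8}$$
For $|z|\le\iota$ we have $\log(1+z)\ge z-z^2/\{2(1-\iota)\}$. Together with (7), this yields
$$E_i\Lambda_i\ge\eta\{\kappa B_i^2+(1-\kappa)x_i^2-a^2+(1-\kappa-\gamma)D_i^2\}. \tag{9}$$

In part (b), the right side of (9) is $\eta(x_i^2-a^2)$. Take expectations in (8) and use $\|\bar\psi-\psi^\dagger\|^2\le n^{-1}\sum_ix_i^2$.

In part (a), the right side of (9) equals
$$\eta\kappa\{B_i^2+\gamma x_i^2-(1+\gamma)a^2-\gamma^2D_i^2\}.$$
Moreover, $D_i^2\le(x_i+a)^2\le x_i^2/\gamma+a^2/(1-\gamma)$. The terms in $x_i$ cancel, leaving
$$E_i\Lambda_i\ge\eta\kappa\{B_i^2-(1+\delta)a^2\}. \tag{10}$$
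Take expectations in (8) and use $1/(\eta\kappa)=2\bar V(2+1/\delta)$. $\square$

**Proof of Corollary 1.** Fix rationals $\delta>0$ and $\bar V>V$. For large $n$, this pair is among those used in step 2.

In step 1, the error $e$ of Lemma 3 satisfies $E\|e\|^2\le C/n_0=o(s^2)$. By Lemma 3 and Markov's inequality, (4) holds with $\rho=2\rho_n$ outside an event of probability $o(s^2)$. That event is negligible because squared errors are at most one. Also,
$$E\|\psi^\dagger-\psi_P\|^2=E\|b+e\|^2=o(s^2),\qquad (n-2n_0)/n\to1 .$$
Apply Theorem 3 conditionally on the first block. A finalist from this run satisfies the asserted inequality, with $\bar V$ in place of $V$.

For step 3, condition on the finalists and put $\psi^\circ=\psi_P+b$. By (1), $P\hat L(\psi)$ equals $\|\psi-\psi^\circ\|^2$ plus a constant. Let $\psi_*$ be the finalist closest to $\psi^\circ$. Let $\mathbb P_3$ be the empirical distribution of the third block, and put
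$$\Omega=\max_{\psi}\frac{|(\mathbb P_3-P)\{\hat L(\psi)-\hat L(\psi_*)\}|}{\|\psi-\psi_*\|},$$
where the maximum is over finalists and $0/0=0$.

Since $P\{\hat L(\psi)-\hat L(\psi_*)\}^2\le C\|\psi-\psi_*\|^2$, we have $E\Omega^2\le CJ^2/n_0=o(s^2)$. The winner $\hat\psi$ satisfies
$$\|\hat\psi-\psi^\circ\|^2-\|\psi_*-\psi^\circ\|^2\le\Omega\,(\|\hat\psi-\psi^\circ\|+\|\psi_*-\psi^\circ\|).$$
Hence
$$\|\hat\psi-\psi_P\|\le\min_{\text{finalists}}\|\psi-\psi_P\|+2\|b\|+\Omega. \tag{11}$$

Letting $\bar V\downarrow V$ and approximating $\delta$ by rationals proves both inequalities. The bounds of Theorem 1 are attained because
$$\inf_{\delta>0}\{(1+\delta)r^2+2+1/\delta\}=1+(1+r)^2 .$$

For the last claim, return to the fixed run, write $n'=n-2n_0$, and take $k$ to be the oracle index. Work on the event $\|e\|\le s$, whose probability tends to one. We have
$$E_i\Lambda_i^2\le C(D_i^2+E_iu_i)\le C(a^2+B_i^2).$$
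By Theorem 3, the right side has average expectation $O(s^2)$. The martingale $\sum_i(\Lambda_i-E_i\Lambda_i)/n'$ is therefore $O_P(s/\sqrt n)=o_P(s^2)$. Then (8) and (10) give
$$\frac1{n'}\sum_iB_i^2\le\{(1+\delta)r^2+(2+1/\delta)\bar V/V+o_P(1)\}s^2 .$$

The left side is the mean of $\|\psi_j-\psi^\dagger\|^2$ under $\bar p$. By Markov's inequality, all $J$ draws exceed $1+\epsilon$ times this mean with probability at most $(1+\epsilon)^{-J}\to0$. Apply (11), then let $\epsilon\downarrow0$ and $\bar V\downarrow V$, and optimize over $\delta$. $\square$

**Proof of Corollary 2.** Only attainment needs proof. Let $\psi_k^c$ be $\psi_k$ clipped to the band $\tilde\psi\pm\rho_n$. For large $n$, this band contains $\psi_P$, so clipping does not increase any error. The clipped library is local with radius $2\rho_n$. Corollary 1 therefore settles the bound for estimators.

A selector must return an original candidate, so it must account for the clipped part $z_k=\psi_k-\psi_k^c$. Define the known numbers
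$$\pi_k=\int|z_k|(|z_k|+2\rho_n)h\,da .$$
Expanding the square gives
$$\|\psi_k-\psi_P\|^2=\|\psi_k^c-\psi_P\|^2+\pi_k+2\langle z_k,\tilde\psi-\psi_P\rangle. \tag{12}$$
The last term is $o(1)\pi_k$ uniformly in $k$, because $\|\tilde\psi-\psi_P\|_\infty=o(\rho_n)$.

Discard the candidates with $\pi_k>\rho_n^2$. The oracle survives because $s=o(\rho_n)$. Run step 2 on the pairs $(\psi_k^c,\sqrt{\pi_k})$, adding $-d'_{ik}(2m'_i+\kappa d'_{ik})$ to $\alpha_{ik}$, where primes denote second coordinates.

The proof of Theorem 3 applies in the product space with target $(\psi^\dagger,0)$. The identity for $E_i\alpha_{ik}$ is unchanged. The added term is at most $2\rho_n|d'_{ik}|$ in absolute value, so the constants in (7) change by $o(1)$.

By (12), the squared distance from a pair to $(\psi_P,0)$ equals the squared error of the original candidate, up to a factor $1+o(1)$. Finally, apply step 3 to the original versions of the finalists. The proof of (11) did not use locality, so the result follows. $\square$
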